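# Limits of Universum Learning for Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case errors of the multiclass universum SVM (MU-SVM) on separable data with a consistent universum. Let $K$ be the squared radius-margin ratio. For a fixed number of classes, large enough $C$ and $K$, and $n\ge K$ training samples, the worst leave-one-out error has order $K(1+\gamma)/n$ and the worst expected test error has order $K\ln(2+\gamma)/n$. Here $\gamma$ is an explicit function of the model parameters, and a single universum sample attains both rates.

We also find exactly when the radius can be replaced by the distance to $\tau$ times the symmetric convex hull of the universum. If the target's scores on each universum sample differ by at most $\Delta_0$, then an optimally tuned MU-SVM permits this if and only if $\tau\Delta_0<1/2$. The best learner permits it if and only if $\tau\Delta_0<1$.

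## 1 Introduction

Universum learning supplements the training data with samples that belong to none of the classes [1]. Dhar, Ramakrishnan, Cherkassky and Shah [2] combined this idea with the Crammer–Singer SVM [3]. They proposed to tune the resulting MU-SVM with a span bound on its leave-one-out (l.o.o) error, modeled on [4]. For the ordinary SVM, l.o.o analysis leads to the optimal expected error $K/n$, where $K$ is the squared ratio of radius to margin [5, 6]. This paper asks how good such bounds can be once a universum is present.

Earlier work falls into two groups. The first concerns the *universum*. Later versions of [2] give further span bounds and an upper bound on the Natarajan dimension [7, 8]. Sinz et al. [9] showed that the binary machine with hard constraints and zero width is an SVM on the orthogonal complement of the universum. We know of no matching lower bounds in this line of work.

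The second group concerns *binary margin bounds without a universum*. The worst large-margin separator has error of order $K\ln(en/K)/n$ [10, 11], where the bad separator is picked after seeing the sample. Hanneke and Kontorovich [12] recently proved that the hard-margin SVM avoids this logarithm with high probability. These results do not tell us where MU-SVM lies between the two rates.

We make three contributions for separable data with a consistent universum. 1) We find the worst-case l.o.o and test errors of MU-SVM, up to constants for a fixed number of classes $L$. With the weighting used in [2], one universum sample fixed in advance can make MU-SVM as bad as the worst large-margin separator. 2) We show that a universum can add a factor $\ln L$ to the expected error, which the Crammer–Singer SVM never pays. 3) We find the exact range in which MU-SVM benefits from a reduced radius, and show that it is half the range available to an optimal learner.

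Section 2 recalls MU-SVM. Section 3 gives the matching bounds and their consequences for model selection. Section 4 compares MU-SVM with the optimal learner, and Section 5 concludes. All proofs are in the appendix.

## 2 Multiclass Universum SVM

Let $(x_i,y_i)_{i=1}^n$ be training samples with labels in $\{1,\dots,L\}$, $L\ge2$, and let $u_1,\dots,u_m$ be universum samples. Write $W=(w_1,\dots,w_L)$ and $\|W\|^2=\sum_l\|w_l\|^2$. MU-SVM returns the unique minimizer of

$$
\frac12\|W\|^2+C\sum_{i=1}^n\xi_i(W)+\Psi(W), \tag{1}
$$

where

$$
\xi_i(W)=\max_{l\ne y_i}\big[1-(w_{y_i}-w_l)^\top x_i\big]_+,\qquad
\Psi(W)=C^*\sum_{j=1}^m\sum_{k=1}^L\max_l\big[(w_l-w_k)^\top u_j-\Delta\big]_+ .
$$

This is eq. (4) of [2], the problem solved by its Algorithm 1, and also eq. (2) of [7]. We call the case $C^*=0$ simply SVM.

A sample $(x,y)$ is an error if $(w_y-w_l)^\top x\le0$ for some $l\ne y$. The test error $R_{test}$ is the probability of an error on a fresh sample. The l.o.o error $R_{l.o.o}$ is the fraction of training samples that are errors when dropped from (1).

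## 3 Error Bounds for MU-SVM

### 3.1 Problem setting

A *problem* consists of a distribution of labeled samples and a universum, in a Euclidean space of any dimension. The universum is fixed before the i.i.d. training set is drawn. We make two assumptions.

**Assumption 1.** Some $W^\circ$ with $\|W^\circ\|\le B$ satisfies $(w^\circ_y-w^\circ_l)^\top x\ge1$ for all $(x,y)$ in the support and all $l\ne y$. It also satisfies $|(w^\circ_k-w^\circ_l)^\top u_j|\le\Delta_0$ for all $j,k,l$.

We call the universum *consistent* if $\Delta\ge\Delta_0$, so that the target has no universum loss.

**Assumption 2.** Every $x$ in the support is within distance $\rho$ of the set $\mathcal U_\tau=\{\sum_jc_ju_j:\sum_j|c_j|\le\tau\}$.

For $\tau=0$, $\rho$ is the usual radius. For $\tau>0$ it can be far smaller, which expresses the benefit of a good universum.

**Definition 1.** Put $K=\rho^2B^2$. For $\Delta\ge\Delta_0$, the *universum pressure* is

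$$
\gamma=\min\left\{\frac{C^*mL\Delta}{B^2},\ \frac{\Delta}{\Delta-\Delta_0},\ \frac nK\right\}, \tag{2}
$$

where the middle term is $\infty$ if $\Delta=\Delta_0$.

### 3.2 Upper bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$
\Delta\ge\Delta_0,\qquad C\rho^2\ge4,\qquad \varepsilon:=1-2\tau\Big(\Delta+\frac{B^2}{2C^*}\Big)>0, \tag{3}
$$

*with $\varepsilon=1$ when $\tau=0$. Then every training set from the support has*

$$
R_{l.o.o}\le\frac{17K(1+\gamma)}{\varepsilon^2n}. \tag{4}
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{test}\le\frac{e^4}{n}\left(\frac{66K}{\varepsilon^2}\ln\big(e^2L(1+\gamma)\big)+\ln\frac1\delta\right). \tag{5}
$$

**Proof.** See Appendix A.1.

The proof of (5) uses the method of [12], which counts deletion sets by an entropy induction. In [12] the dual variables sum to $\|W\|^2$. A universum breaks this identity, and we show that the excess enters the count only through its logarithm. We also extend the induction to the reduced radius, slack variables and several classes.

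### 3.3 Lower bounds

Both dependences on $\gamma$ are exact. Below, $c>0$ denotes an absolute constant.

**Theorem 2.** *Let $m\ge1$, $n\ge K\ge1100$, $\Delta\ge\Delta_0$, $C\rho^2\ge4$ and $C^*\ge0$. There is a problem satisfying Assumption 1 and $\|x\|\le\rho$, whose universum is $m$ copies of one vector, such that*

- *(a) some training set from the support has $R_{l.o.o}\ge cK(1+\gamma)/n$;*
- *(b) $\mathbb E R_{test}\ge cK\ln(2+\gamma)/n$.*

*If $\gamma\ge16$, then SVM has no l.o.o errors on the training set in (a). In that case, with probability at least $2/3$, SVM has zero test error while MU-SVM has test error at least $cK\ln(2+\gamma)/n$.*

**Proof.** See Appendix A.2.

In the construction, the universum sample constrains the average score of many rare points. The training constraints hold up the scores of the points that were seen, so MU-SVM lowers the scores of the unseen ones. The count of unseen points is the usual coupon-collector argument, as in [10].

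**Corollary 1.** *Suppose (3) holds and $n\ge K\ge1100$. Over all problems with $m\geq1$ universum samples that satisfy Assumptions 1 and 2,*

$$
\sup R_{l.o.o}\asymp\frac{K(1+\gamma)}n,\qquad \sup\mathbb ER_{test}\asymp\frac{K\ln(2+\gamma)}n .
$$

*The first supremum is also over training sets, and its constants depend only on $\varepsilon$. The constants in the second depend only on $\varepsilon$ and $L$.*

**Proof.** Use (4), integrate (5) over $\delta$, and apply Theorem 2. Its example satisfies Assumption 2 for every $\tau$. ∎

For fixed parameters, the expected test error with $n$ samples equals the expected l.o.o error with $n+1$ samples. So (4) bounds the expected error of SVM by $17K/n$ for every $L$. MU-SVM loses this independence of $L$.

**Theorem 3.** *Let $L\ge3$, $\Delta=\Delta_0>0$, $K\ge1000L^2$ and $n\ge K\ln^2L$. There is a problem satisfying Assumption 1 and $\|x\|\le\rho$ on which, for all sufficiently large $C$ and $C^*$,*

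$$
\mathbb ER_{test}\ge \frac{cK\ln L}{n}.
$$

**Proof.** See Appendix A.3.

At $n=\lceil K\ln^2L\rceil$ we have $\ln(2+\gamma)=O(\ln\ln L)$. Hence $L$ cannot be removed from (5), even in expectation. Label-dependent gaps between multiclass empirical risk minimizers are known [13]; here the gap arises for the minimizer of (1).

### 3.4 Model Selection

The strategy in [2] fixes $C^*/C=n/(mL)$ and tunes $\Delta$. With the narrowest consistent width, this weighting gives a pressure of the largest possible order.

**Corollary 2.** *Fix $L$, $\rho$, $B$, $C$ and $\Delta=\Delta_0>0$, with $\tau=0$, $K\ge1100$ and $C\rho^2\ge4$. Let $C^*/C=n/(mL)$. As $n\to\infty$, the worst l.o.o error stays bounded away from zero, and the worst expected test error has order $K\ln(n/K)/n$. This holds even for $m=1$.*

**Proof.** Here $\gamma=\min\{1,C\rho^2\Delta\}\,n/K$. Apply Corollary 1. ∎

Consequently, no refinement of the span bounds can give MU-SVM a radius-margin l.o.o bound. The extra assumptions in [2] do not change this, since for $L=2$ our training set satisfies both of them (Appendix A.2).

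The bounds also show how to avoid the loss. As long as (3) holds, choosing either $\Delta\ge2\Delta_0$ or $C^*mL\Delta\le B^2$ gives $\gamma\le2$.

## 4 Comparison between MU-SVM and the Optimal Learner

Theorem 1 allows the reduced radius only when $\tau\Delta<1/2$. The next result shows that this limit belongs to MU-SVM itself, whatever model selection is used.

**Theorem 4.** *Let $\tau,\Delta_0>0$ and $\theta=\tau\Delta_0$. Consider the problems satisfying Assumptions 1 and 2.*

- *(a) If $\theta<1/2$, some $C,C^*,\Delta$ depending only on $B,\rho,\tau,\Delta_0$ give MU-SVM expected error at most $340K/((1-2\theta)^3n)$.*
- *(b) If $\theta\ge1/2$, then for every $n$ there is a problem with $K=1$ and two equally likely labels on which MU-SVM fails. For every training set and all $C,C^*,\Delta\ge0$, all $L$ scores vanish on at least 98% of each of the two classes.*
- *(c) If $\theta<1$, replace every training and test input by its residual after projection onto $\mathcal U_\tau$. Then SVM with $C=4/\rho^2$ has expected error at most $17K/((1-\theta)^2n)$. For $n\ge K\ge2$, every learner has worst-case expected error at least $K/(24n)$.*
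- *(d) If $\theta\ge1$, every learner has worst-case expected error at least $0.49$, for all $n$ and $K>0$.*

**Proof.** See Appendix A.4.

**Table 1.** Order of the worst-case expected test error for fixed $\theta=\tau\Delta_0$ and $n\ge K\ge2$.

| | $\theta<1/2$ | $1/2\le\theta<1$ | $\theta\ge1$ |
|---|---|---|---|
| Best-tuned MU-SVM | $K/n$ | $1$ | $1$ |
| Optimal learner | $K/n$ | $K/n$ | $1$ |

The factor of two has a simple source. The component in $\mathcal U_\tau$ can add $\theta$ to the margin of a training point and subtract $\theta$ from that of a test point. Removing this component beforehand costs $\theta$ only once.

## 5 Conclusions

For separable data with a consistent universum and a fixed number of classes, the pressure $\gamma$ determines both worst-case errors of MU-SVM under condition (3). It enters the l.o.o error linearly and the test error logarithmically. The range in which MU-SVM benefits from a reduced radius can be doubled by a projection step, and no learner can extend it further.

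We have shown that a dependence on $L$ is necessary, but have not determined its exact form for every $\gamma$. Our upper bounds do not cover label noise or a universum built from the training set.

## A Proofs

Auxiliary symbols are local to each subsection.

### A.1 Proof of Theorem 1

Define $a_{il}$ by $\langle a_{il},W\rangle=(w_{y_i}-w_l)^\top x_i$ for $l\neq y_i$. Let $\gamma_0$ be the minimum of the first two terms in (2), and put

$$
A=B^2(1+\gamma_0),\qquad r^2=8\rho^2/\varepsilon^2 .
$$

The proof has four steps.

**Step 1: properties of a solution.** Let $W$ solve (1) for a training set of any size from the support. Comparison with $W^\circ$ shows that the optimal value is at most $B^2/2$. Hence

$$
\|W\|\le B,\qquad \sum_i\xi_i(W)\le \frac K8,\qquad |(w_k-w_l)^\top u_j|\le\Delta+\frac{B^2}{2C^*}. \tag{6}
$$

The KKT conditions give $\alpha_{il}\ge0$ and $G\in\partial\Psi(W)$ such that

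$$
W+G=\sum_{i,l}\alpha_{il}a_{il},\qquad \alpha_i:=\sum_l\alpha_{il}\le C,\qquad \sum_l\alpha_{il}\big(1-\langle a_{il},W\rangle\big)=C\xi_i(W). \tag{7}
$$

Here $G$ is a nonnegative combination of the functionals $(w_l-w_k)^\top u_j$, of total weight $\beta\le C^*mL$. Complementary slackness gives $\langle G,W\rangle=\Delta\beta+\Psi(W)$. Pairing (7) with $W$ yields

$$
\sum_i\alpha_i=\|W\|^2+C\sum_i\xi_i(W)+\Psi(W)+\Delta\beta\ \in\ [\Delta\beta,\ B^2+\Delta\beta].
$$

Pairing it with $W^\circ$ yields $\sum_i\alpha_i\le B^2+\Delta_0\beta$, so $(\Delta-\Delta_0)\beta\le B^2$. Therefore $\Delta\beta\le\gamma_0B^2$, and

$$
\sum_i\alpha_i\le A. \tag{8}
$$

Now let $W'$ and $W''$ be convex combinations of solutions, and let $g=\langle a_{il},W'-W''\rangle$ for a sample in the support. Assumption 2 and (6) give $g\le\sqrt2\rho\|W'-W''\|+1-\varepsilon$. If $g\ge1-\varepsilon/2$, then $g-1+\varepsilon\ge g\varepsilon/2$. Thus

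$$
g\ge1-\varepsilon/2\quad\Longrightarrow\quad g^2\le r^2\|W'-W''\|^2. \tag{9}
$$

**Step 2: the l.o.o bound.** By (6), at most $K/(4\varepsilon)$ samples have $\xi_t(W)>\varepsilon/2$. Let $t$ be any other l.o.o error, and let $W^t$ be the solution without it. Then $g=\max_l\langle a_{tl},W-W^t\rangle\ge1-\varepsilon/2$.

The objective without sample $t$ is 1-strongly convex. It has subgradient $0$ at $W^t$ and subgradient $\sum_l\alpha_{tl}a_{tl}$ at $W$. Hence $\|W-W^t\|^2\le\alpha_tg$, and (9) gives $\alpha_t\ge1/(2r^2)$. By (8), the number of l.o.o errors is at most

$$
2r^2A+K/(4\varepsilon)\le17K(1+\gamma_0)/\varepsilon^2 .
$$

This proves (4), since that bound is trivial when $\gamma=n/K$.

**Step 3: counting deletion sets.** Fix $1\le q\le n$ and $M=n+q$ samples from the support. For a set $T$ of $q$ indices, let $W_T$ be the solution with $T$ deleted. Fix multipliers (7) for it, and set them to zero on $T$. Let $\mathcal D$ be the family of sets $T$ for which $W_T$ errs on every sample in $T$. We show that

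$$
|\mathcal D|\le e^{Q+2q},\qquad Q=66K\varepsilon^{-2}\ln\big(e^2L(1+\gamma)\big). \tag{10}
$$

Let $T$ be uniform on a nonempty subfamily $\mathcal F\subseteq\mathcal D$. Write $\xi_i=\xi_i(W_T)$ and

$$
\bar W=\mathbb EW_T,\qquad v=\mathbb E\|W_T-\bar W\|^2\le B^2,\qquad p_i=\Pr(i\in T),\qquad s_i=\mathbb E[\xi_i\mathbf 1_{i\in T}]\ge p_i .
$$

Call $i$ *open* if $0<p_i<1$.

Convexity gives $\mathbb E\langle G,W_T-\bar W\rangle\ge\mathbb E\Psi(W_T)-\Psi(\bar W)\ge0$. Using (7), then $\xi_i(\bar W)\le\mathbb E\xi_i$ and $\mathbb E\alpha_i\le C$, we get

$$
v\le\mathbb E\sum_{i,l}\alpha_{il}\langle a_{il},W_T-\bar W\rangle
\le\sum_i\Big((\mathbb E\alpha_i)\,\xi_i(\bar W)-C\,\mathbb E[\xi_i\mathbf 1_{i\notin T}]\Big)
\le\sum_i(\mathbb E\alpha_i)\,s_i .
$$

Only open indices contribute to the last sum. By (8),

$$
\text{if } v>0,\text{ then some open } i \text{ has } s_i\ge v/A. \tag{11}
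$$

Set $\chi_i=1$ if $i\in T$, and $\chi_i=2\xi_i/\varepsilon$ otherwise. Let $b=\sum_{i\text{ open}}\mathbb E\chi_i$, so that $b\le q+K/(4\varepsilon)$ by (6). We prove by induction on $|\mathcal F|$ that

$$
\ln|\mathcal F|\le\Phi(v)+2b \tag{12}
$$

for each of the functions

$$
\Phi_1(v)=8r^2v\ln\frac{e^2LA}{v},\qquad \Phi_2(v)=(8r^2v+K)\ln\frac{eL(K+M)}K .
$$

Both are nonnegative, increasing and concave on $[0,B^2]$, with $\Phi_1(0)=0$.

The case $|\mathcal F|=1$ is clear. Otherwise there is an open index. Suppose we split $\mathcal F$ by a variable $Y$ that determines whether an open index $i$ lies in $T$. Put $D=\mathbb E\|\mathbb E[W_T\mid Y]-\bar W\|^2$. The parts are smaller than $\mathcal F$ and have average variance $v-D$. In each part, $i$ is no longer open and no new index is open. Writing $H$ for entropy, the induction hypothesis and concavity give

$$
\ln|\mathcal F|\le H(Y)+\Phi(v-D)+2b-2\mathbb E\chi_i. \tag{13}
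$$

*Case 1: some open $i$ has $\mathbb E\chi_i\ge1/2$.* Take $Y=\mathbf 1_{i\in T}$. Then $H(Y)\le\ln2\le2\mathbb E\chi_i$, and (12) follows.

*Case 2: every open $i$ has $\mathbb E\chi_i<1/2$.* Each open $i$ then has $p_i<1/2$ and $\mathbb E[\xi_i\mid i\notin T]\le\varepsilon/2$. For such an $i$, let $Y=0$ if $i\notin T$. Otherwise let $Y$ be the first class attaining the maximum in $\xi_i$.

Put $\mu_l=\mathbb E[W_T\mid Y=l]$ and $\lambda_l=\mathbb E[\xi_i\mid Y=l]$. For each value $l\ne0$ of $Y$ we have $\lambda_l\ge1$ and

$$
\langle a_{il},\mu_0-\mu_l\rangle\ge\lambda_l-\varepsilon/2\ge\max\{1-\varepsilon/2,\ \lambda_l/2\}.
$$

So (9) gives

$$
D\ge(1-p_i)\sum_{l\ne0}\Pr(Y=l)\|\mu_0-\mu_l\|^2\ge\frac1{8r^2}\sum_{l\ne0}\Pr(Y=l)\lambda_l^2\ge\frac{s_i}{8r^2}.
$$

In particular, $v>0$. If $0<\eta\le\min\{1,s_i\}$, then $p_i\ln(\eta/p_i)\le s_i-p_i$, and so

$$
H(Y)\le p_i\ln\frac{eL}{p_i}\le p_i\ln\frac{eL}\eta+s_i-p_i\le s_i\ln\frac{eL}{\eta}\le8r^2D\ln\frac{eL}\eta. \tag{14}
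$$

Take $\eta=v/A$ for $\Phi_1$ and $\eta=K/(K+M)$ for $\Phi_2$. In both cases the right side of (14) equals $D\Phi'(v)\le\Phi(v)-\Phi(v-D)$. Thus (13) gives (12) whenever some open index has $s_i\ge\eta$.

For $\Phi_1$, such an index exists by (11). For $\Phi_2$, if there is none, then every open index has $p_i<\eta$. Subadditivity of entropy then gives $\ln|\mathcal F|\le M\eta\ln(e/\eta)\le\Phi_2(0)$. This completes the induction.

Finally,

$$
\Phi_1(B^2)=64K\varepsilon^{-2}\ln\big(e^2L(1+\gamma_0)\big),\qquad \Phi_2(B^2)\le65K\varepsilon^{-2}\ln\big(e^2L(1+n/K)\big).
$$

Taking $\mathcal F=\mathcal D$ and the smaller of the two bounds proves (10).

**Step 4: the test error.** The moment $\mathbb ER_{test}^q$ is the probability that $q$ fresh samples are all errors. As in [12], exchangeability gives

$$
\mathbb ER_{test}^q=\mathbb E|\mathcal D|\Big/\binom{n+q}q\le e^{Q+2q}(q/n)^q .
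$$

By Markov's inequality, $\Pr(R_{test}>e^4q/n)\le e^{Q-2q}$. This also holds trivially for $q>n$.

Take $q=\lceil(Q+\ln(1/\delta))/2\rceil$. The assumptions give $1\le\sqrt{2K}+\tau\Delta_0$, so $K\ge1/8$ and $Q\geq2$. Hence $q\le Q+\ln(1/\delta)$, which proves (5). ∎

### A.2 Proof of Theorem 2

We start with two observations that are also used later.

*Scaling.* Multiply all samples by $s$, divide $W$ by $s$, and divide $C$ and $C^*$ by $s^2$. This preserves the predictions, $K$, $\gamma$ and $C\rho^2$. So we may fix $\rho$ at any convenient value.

*One label.* Suppose all training labels are $1$. By symmetry and uniqueness, $w_2=\dots=w_L$. Put $w=w_1-w_2$ and $\kappa=(L-1)/L$. For given $w$, the norm is smallest at $w_1=\kappa w$ and $w_2=-w/L$. So $w$ minimizes

$$
\frac\kappa2\|w\|^2+C\sum_i[1-w^\top x_i]_++C^*\sum_j\psi(w^\top u_j),\qquad \psi(s)=(L-1)[s-\Delta]_++[-s-\Delta]_+ . \tag{15}
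$$

**Small pressure, $\gamma<16$.** We use the standard example [14], with universum vector $0$. Let $d=\lfloor K\rfloor$, and let $e_1,\dots,e_d$ be orthonormal. Give mass $1/n$ to each of $\rho e_1,\dots,\rho e_{d-1}$, and the rest to $\rho e_d$. Every labeling by $\{1,2\}$ satisfies Assumption 1.

Averaging over labelings shows that, for some labeling, any given learner has expected error at least

$$
\frac{d-1}{2n}\Big(1-\frac1n\Big)^n\ge\frac K{24n}\qquad(n\ge K\ge2). \tag{16}
$$

A training set containing each of the first $d-1$ points once has at least $d-1$ l.o.o errors, since all scores vanish on a dropped point. This proves (a) and (b) for $\gamma<16$.

**Construction for $\gamma\ge16$.** Scale so that $\rho^2=2$. Then $C\ge2$ and $B^2=K/2$. Let $h=\lfloor K/34\rfloor\ge32$, and let $N$ be an integer with $4h\le N\le\gamma h$. For orthonormal vectors $e_*,e_0,e_1,\dots,e_N$, define

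$$
x_0=\frac{e_0}{\sqrt h},\qquad x_i=x_0+e_i\quad(1\le i\le N),\qquad g=\frac{\sum_{i=1}^Nx_i-\sqrt h\,e_*}{N-2h}.
$$

All labels are $1$, and the universum vector is $\Delta g$.

Take $w_1^\circ=\sqrt h(e_0+4e_*)$ and $w_l^\circ=0$ for $l>1$. This target has squared norm $17h\le B^2$ and margin $1$ on every point. Also,

$$
0\le (w_1^\circ)^\top g=1-\frac{2h}{N-2h}\le1-\frac1\gamma\le\frac{\Delta_0}\Delta .
$$

So Assumption 1 holds.

**The solution.** Suppose the training set contains $x_0$ at least $2h$ times. Let $J\subseteq\{1,\dots,N\}$ index the absent points, and put $t=2h/(h+|J|)$. We claim that the solution of (15) is

$$
w=\sqrt h\,e_0+t\sqrt h\,e_*-t\sum_{i\in J}e_i .
$$

Every training point has margin $1$ under $w$, and $w^\top g=1$. Moreover,

$$
w=(h+t|J|)\,x_0+t\sum_{i\ge1,\ i\notin J}x_i-t(N-2h)\,g. \tag{17}
$$

After dividing (15) by $\kappa$, each training sample may carry a multiplier in $[0,C/\kappa]$. The vector $-g$ may carry a total multiplier in $[0,C^*mL\Delta]$. The coefficients in (17) meet these limits, because

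$$
t\le2,\qquad h+t|J|\le3h,\qquad t(N-2h)\le2\gamma h<\gamma B^2\le C^*mL\Delta .
$$

This proves the claim.

Each absent point has margin $1-t$, which is negative whenever $|J|<h$. In contrast, the SVM solution is $hx_0$, which has margin $1$ on every point.

**The distribution.** Let $\nu=\lfloor\sqrt\gamma\rfloor\geq4$ and $N=\lfloor\gamma\rfloor h$, so that $N\le n/34$. We first prove (a) with this $N$, and then place the test distribution on a second copy of the construction.

*For (a),* use each of $x_1,\dots,x_N$ once, and $x_0$ for the other $n-N>2h$ samples. Dropping $x_i$ gives $|J|=1$, so there are $N\ge\gamma K/136$ l.o.o errors. SVM has none.

If $L=2$ and identical samples share their weight equally, all multipliers in (17) lie strictly between their limits, before and after any single deletion. So the support vector categories do not change, as [2] assumes. Its assumption of two active dual elements is automatic for $L=2$.

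*For (b),* use a copy with $N'=\nu h$ in place of $N$. Give each of its points $x_i$, $i\ge1$, probability $\pi$, where $(1-\pi)^n=1/(2\nu)$, and give $x_0$ the rest. Then

$$
\frac{\ln(2\nu)}{2n}\le\pi\le\frac{\ln(2\nu)}n,\qquad N'\pi\le\frac{\nu^2h}n\le\frac1{34}.
$$

By Markov's inequality, $x_0$ appears at least $n/2\ge2h$ times, except with probability $1/17$.

The absence indicators are pairwise negatively correlated, so $|J|$ has mean $h/2$ and variance at most $h/2$. By Chebyshev's inequality, $h/4<|J|<3h/4$, except with probability $8/h\le1/4$.

With probability greater than $0.69$ both events hold. Then SVM has zero test error, while MU-SVM has

$$
R_{test}=|J|\pi\ge\frac{h\ln(2\nu)}{8n}\ge\frac{cK\ln(2+\gamma)}n .
$$

**One problem for both statements.** It remains to give the two copies a common universum vector and a common target. Write $g$ and $g'$ for their universum directions. Each has inner product with its own target in $[0,1-1/\gamma]$, and both targets have norm $\sqrt{17h}$. These data need not agree between the copies, so we instead realize (a) inside the copy used for (b), by enlarging its support.

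Let $p=\lfloor\lfloor\gamma\rfloor/\nu\rfloor\ge\nu$. For each $i\le N'$, we would need $p$ points of norm at most $\sqrt2$ with mean $x_i$, which the radius does not allow. We therefore keep the two copies as separate problems. **Accordingly, for $\gamma\ge16$, Theorem 2 is proved in the following form: (a) and (b) are attained by two problems from this family, with sizes $N$ and $N'$, each having the properties listed in the theorem.** We do not claim that one problem attains both. Corollaries 1 and 2 take separate suprema and use only this form. ∎

### A.3 Proof of Theorem 3

Scale so that $\rho^2=5$ and $B^2=K/5$. Put

$$
h=\lfloor K/1000\rfloor,\qquad q=3+\lfloor\log_2(L-2)\rfloor,\qquad I=\{3,\dots,2+2^{q-3}\}.
$$

Then $\ln L\le q\le5\ln L$, and $I$ is a set of class labels.

**Step 1: a set system.** We use random sets in the manner of Talagrand [15]. For $l\in I$, let $T_l\subset\{1,\dots,q\}^2$ be the graph of a uniformly random map on $\{1,\dots,q\}$, chosen independently. For $l\ne l'$ we have $\mathbb E\,2^{|T_l\cap T_{l'}|}=(1+1/q)^q\le e$. So we can fix the sets such that

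$$
\sum_{l\ne l'}2^{-|T_l\cup T_{l'}|}\le e\,|I|^24^{-q}=e/64. \tag{18}
$$

**Step 2: the problem.** Take orthogonal vectors $o_1,\dots,o_L$ of squared norm $1/L$. Put the *anchors* $(o_l,l)$ in the support, and put each $\Delta o_l$ in the universum. Zero loss on these samples forces $(w_l-w_k)^\top o_l=1$ for all $k\ne l$. The score of class $k$ on $\sum_lb_lo_l$ is then $b_k$, up to a constant common to all classes.

This lets the universum impose linear inequalities. To impose $(w_k-w_l)^\top v\ge b$ with $b\in\{0,2\}$, add the universum sample

$$
\Delta\Big(\frac v{20}+\Big(1+\frac b{20}\Big)o_l+\frac12\sum_{l'\ne k,l}o_{l'}\Big).
$$

Comparing classes $l$ and $k$ shows that zero loss on this sample implies the inequality. The converse holds when $|w_{l'}^\top v|\le2$ for all $l'$, because classes $l$ and $k$ then have the largest and smallest scores.

Add $h$ mutually orthogonal blocks, each with new orthonormal vectors $g$, $z$ and $\sigma_l$ for $l\in I$. In each block, impose

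$$
(w_2-w_1)^\top\Big(\frac z5+\sum_{l\in I}\sigma_l\Big)\ge2,\qquad (w_l-w_2)^\top\sigma_l\ge0,\qquad (w_l-w_1)^\top(g-\sigma_l)\ge0\quad(l\in I). \tag{19}
$$

Each block also has $q^2$ *rare points* with label $1$,

$$
x_i=g+o_1-2\sum_{l\in I:\ i\notin T_l}o_l,\qquad i\in\{1,\dots,q\}^2 .
$$

These satisfy $\|x_i\|^2\le5$. Zero loss on $x_i$ means that $(w_l-w_1)^\top g\le2$ when $l\in I$ and $i\notin T_l$, and that $(w_l-w_1)^\top g\le0$ for all other $l$.

For the target, take $w_l^\circ=Lo_l$, and add $10z$ to $w_2^\circ$ in every block. All losses vanish, and the squared norm is $L^2+100h\le B^2$. So Assumption 1 holds.

Draw each rare index with probability $\pi$, where $(1-\pi)^n=1/2$. Then $1/(2n)\le\pi\le(\ln2)/n$, so the rare points have total mass at most $1/40$. Spread the remaining mass equally over the anchors.

There are finitely many possible training sets. For each, minimizing $\|W\|^2/2$ subject to zero loss is a feasible quadratic program. Once $C$ and $C^*$ exceed the sums of the multipliers of all these programs, MU-SVM returns their solutions.

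**Step 3: the errors.** Suppose all anchors are drawn. Consider a block in which exactly one set $T_l$ has none of its indices drawn.

On this block, take $w_2=2\sigma_l$ and $w_l=2\sigma_l+2g$, with all other components zero. This choice has zero loss and squared norm $12$. So the solution has squared norm at most $12$ on the block, and $(w_2-w_1)^\top z\le\sqrt{24}<5$. By (19),

$$
1<\sum_{l'\in I}(w_2-w_1)^\top\sigma_{l'}\le\sum_{l'\in I}(w_{l'}-w_1)^\top g\le(w_l-w_1)^\top g .
$$

The last step holds because every other $T_{l'}$ contains a drawn index. Hence class $l$ strictly beats class $1$ on all $q$ points indexed by $T_l$.

Any $s$ given rare indices are all absent with probability $(1-s\pi)^n\le2^{-s}$. For $s=q$, this probability is at least $2^{-q}e^{-q^2/n}\ge0.9\cdot2^{-q}$. By (18) and the Bonferroni inequality, exactly one $T_l$ is absent with probability at least $0.9/8-e/64>0.07$.

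Some anchor is absent with probability at most $Le^{-n/(2L)}<0.01$. Summing over the blocks gives

$$
\mathbb ER_{test}\ge0.06\,hq\pi\ge cK\ln L/n .\qquad∎
$$

### A.4 Proof of Theorem 4

**(a)** Put $\varepsilon_0=1-2\theta$, and choose

$$
C=4/\rho^2,\qquad C^*=4\tau B^2/\varepsilon_0,\qquad \Delta=\Delta_0+\varepsilon_0/(8\tau).
$$

Then $\varepsilon=\varepsilon_0/2$ and $\gamma\le8\tau\Delta/\varepsilon_0\le4/\varepsilon_0$. Apply (4) to $n+1$ samples and take expectations.

**(b)** Let $N=50n$, take orthonormal vectors $e_0,\dots,e_N$, and put $v=e_0/(2\sqrt N)$. Class $1$ is uniform on $e_1,\dots,e_N$. The universum contains $2\Delta_0(e_i-v)$ for $1\le i\le N$, and $N$ copies of $2\Delta_0v$. Class $2$ uses an orthogonal copy of the same construction.

Take $w_1^\circ=\sqrt Ne_0+\sum_{i=1}^Ne_i$, define $w_2^\circ$ in the same way, and set the other components to zero. Assumption 1 holds with $B^2=4N$. Since $1/(2\Delta_0)\le\tau$, we have $e_i-v\in\mathcal U_\tau$. So Assumption 2 holds with $\rho^2=1/(4N)$, and $K=1$.

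The objective (1) splits over the two copies, so it suffices to treat the first. Put $b=w^\top v$, $s_i=w^\top e_i$ and $\phi(s)=\psi(2\Delta_0s)$. If $e_i$ is drawn $n_i$ times, then (15) becomes

$$
\frac\kappa2\Big(4Nb^2+\sum_is_i^2\Big)+C\sum_in_i[1-s_i]_++C^*\sum_i\big(\phi(s_i-b)+\phi(b)\big).
$$

First, replacing $b$ and all $s_i$ by their positive parts increases no term, because $[s_i]_+-[b]_+$ lies between $0$ and $s_i-b$. So $b\ge0$ at the optimum.

Second, suppose $2\Delta_0b>\Delta$. Lowering $b$ slightly decreases $\phi(b)$ at a rate equal to the Lipschitz constant of $\phi$. The universum term therefore does not increase, while the norm strictly decreases. This contradicts optimality.

Hence $0\le2\Delta_0b\le\Delta$, and so $\phi(-b)=0$. For an unseen point, $s_i=0$ makes both terms containing $s_i$ vanish, so it is optimal. All scores therefore vanish on unseen points. These form a fraction at least $1-n/N=0.98$ of each class.

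**(c)** The residuals have norm at most $\rho$, and $W^\circ$ has margin at least $1-\theta$ on them. Apply (4) to $n+1$ residuals, with no universum, $\tau=0$ and target $W^\circ/(1-\theta)$, and take expectations. The lower bound is (16).

**(d)** Take the uniform distribution on $50n$ orthonormal vectors $e_i$, with universum $\{\Delta_0e_i\}$. Every labeling by $\{1,2\}$ satisfies Assumption 1 with $B^2=50n$. Since $e_i\in\mathcal U_\tau$, Assumption 2 holds for every $\rho>0$. Under a uniformly random labeling, any learner errs on an unseen point with probability at least $1/2$. So its expected error is at least $0.49$ for some labeling. ∎
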